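\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Rmm}{R^\star_{\textup{min-max}}}
\newcommand{\Rpd}{R^\star_{\textup{pro-dep}}}

\title{Batched Multi-armed Bandits via a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Han, Ren and Zhou determined, up to logarithmic factors, the optimal regret of a $K$-armed bandit played in $M$ batches. The hard part of their result is the lower bound for adaptively chosen batch sizes. We prove it with two applications of Jensen's inequality and a telescoping sum, using no testing inequality or divergence. The argument also answers their question about a loss of $M^{-2}$ in that bound. The loss disappears for the minimax regret. For the problem-dependent regret it becomes $M^{-1}$, which is best possible. We include short proofs of the static lower bounds and of the upper bounds, so the whole characterization is proved from first principles.
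\end{abstract}

\section{Introduction and Main Results}
An experimenter often has to commit to many trials before seeing the outcome of any of them. A clinical study, for instance, treats a whole cohort at once and can afford only a few cohorts. The batched bandit problem measures what this restriction costs, and how much of the cost is recovered by letting the data decide the size of the next cohort.

We work in the model of Gao, Han, Ren and Zhou \cite{GHRZ19}. There are $K\ge2$ arms, and each pull of arm $i$ returns an independent $\calN(\mu^{(i)},1)$ reward. The gap of arm $i$ is $\Delta_i=\max_k\mu^{(k)}-\mu^{(i)}$. A \emph{grid} $0=t_0<t_1<\cdots<t_M=T$ cuts the $T$ rounds into $M$ batches, the $j$-th being $(t_{j-1},t_j]$. A policy $\pi$ selects the arms $\pi_t$ of a batch from the rewards of earlier batches and a random seed. Two kinds of grid are considered:
\begin{enumerate}
\item Static grid: $t_1,\dots,t_M$ are deterministic.
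\item Adaptive grid: $t_j$ is a function of the seed and the first $j-1$ batches.
\end{enumerate}
The regret is $R_T(\pi)=\sum_{t=1}^T\Delta_{\pi_t}$, and a policy is scored by
\[
\rho_1(\pi)=\sup_{\mu:\ \Delta_i\le\sqrt K}\bE[R_T(\pi)],\qquad
\rho_2(\pi)=\sup_{\Delta>0}\ \Delta\cdot\sup_{\mu:\ \Delta_i\in\{0\}\cup[\Delta,\sqrt K]}\bE[R_T(\pi)].
\]
The infima of $\rho_1$ and $\rho_2$ over $M$-batch policies are the \emph{minimax regret} $\Rmm(K,M,T)$ and the \emph{problem-dependent regret} $\Rpd(K,M,T)$. Their rates are expressed through
\[
a=T^{\frac1{2-2^{1-M}}},\qquad b=T^{\frac1M}.
\]

Theorems \ref{thm.upper}--\ref{thm.adaptive} correspond to the theorems with the same numbers in \cite{GHRZ19}. They hold for all $K\ge2$ and $1\le M\le T$. We begin with the upper bounds, writing $\Delta_{\max}$ and $\Delta_{\min}$ for the largest and the smallest positive gap.

\begin{theorem}\label{thm.upper}
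There are policies $\pi^1,\pi^2$ with static grids such that, whenever $\Delta_{\max}\le\sqrt K$,
\begin{align*}
\bE[R_T(\pi^1)]&\le 66\sqrt{\log(2T)}\cdot\sqrt K\,a+\min\{K,T\}\Delta_{\max},\\
\bE[R_T(\pi^2)]&\le 260\log(2T)\cdot\frac{Kb}{\Delta_{\min}}+\min\{K,T\}\Delta_{\max}.
\end{align*}
\end{theorem}

The last term is the price of trying each arm once. The first term absorbs it if $\Delta_{\max}\le1$, or if $K\le a$ (for $\pi^1$) or $K\le b$ (for $\pi^2$). It is absent from \cite{GHRZ19}, whose treatment of rounding presupposes that the first batch can visit every arm. Appendix \ref{app.additive} shows that no policy avoids it, so Theorem \ref{thm.upper} gives the bounds stated there for every $(K,M,T)$ at which they are true.

For static grids, these rates cannot be improved by more than the logarithms.

\begin{theorem}\label{thm.static}
Over policies with static grids,
\[
\Rmm(K,M,T)\ge\frac{\sqrt K\,a}{30},\qquad \Rpd(K,M,T)\ge\frac{Kb}{30}.
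\]
\end{theorem}

The central result extends this to adaptive grids.

\begin{theorem}\label{thm.adaptive}
Over policies with adaptive grids,
\[
\Rmm(K,M,T)\ge\frac{\sqrt K\,a}{64},\qquad \Rpd(K,M,T)\ge\frac{Kb}{16M}.
\]
\end{theorem}

In \cite{GHRZ19} the right-hand sides are $cM^{-2}\sqrt K\,a$ and $cM^{-2}Kb$, and the authors ask whether the factor $M^{-2}$ is needed. Theorem \ref{thm.adaptive} removes it from the first bound. The following complement, which plays no part in the proofs above, shows that the factor $M^{-1}$ left in the second cannot be improved uniformly in $T$.

\begin{theorem}\label{thm.sharp}
There is an absolute constant $C$ such that, for $M\ge3$ and $T=2^{M(M-2)}$, adaptive grids achieve $\Rpd(2,M,T)\le Cb/M$.
\end{theorem}

\subsection{Related works}
The rates $a$ and $b$, and the grids that attain them, were found for two arms by Perchet, Rigollet, Chassang and Snowberg \cite{PRCS16}. The BaSE policy of \cite{GHRZ19} handles $K$ arms by batching successive elimination \cite{EMM06}, and our policy is a minor variant of it. We add up its regret over batches instead of over arms, a standard way of analyzing phased elimination (see \cite{CDS13} and \cite[Section 6]{EKMM21}). This avoids tracking the order of eliminations and saves a factor $\log K$. For the problem-dependent regret, that saving was obtained with an adaptive grid in \cite{EKMM21}. Choosing the grid so that the last batch dominates the regret is a device used in \cite{MCS26}.

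The adaptive lower bound in \cite{GHRZ19} rests on the events that batch $j$ starts before one reference time and ends after the next. One lemma shows that some such event is likely in an associated family of instances. A second perturbs each of these instances again and applies a tree-based testing inequality restricted to the event. Both need total variation errors of order $1/M$. The method has been carried over to Lipschitz bandits, with the same factor $M^{-2}$ \cite{FHW22,LH26}. Simchi-Levi and Xu \cite{SX19} recover the minimax bound, up to logarithms, from a more general result on switching constraints proved with a reverse Fano-type inequality.

The closest earlier proof, and the simplest we know, is given by Ma, Chen and Scarlett \cite{MCS26} for kernelized bandits. They dispense with the second layer of instances by comparing everything with the all-zero instance. They keep the bad events, the overlap integrals restricted to those events, and the averaged total variation bounds. Their result concerns the minimax regret and loses a power of $M$.

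We also use the all-zero instance and its one-arm perturbations, a construction that goes back to \cite{ACFS02}, and we take from \cite{GHRZ19} the idea of assigning a reference time and a gap to each batch. The step we believe to be new is to bound the likelihood ratios on every sample path by one scalar statistic, whose Laplace transform then serves as a potential. This replaces the bad events, the testing inequality and the divergence estimates. It also leaves no additive error, so the gaps need not shrink with $M$.

\subsection{Organization}
Section \ref{sec.upper} proves Theorem \ref{thm.upper}. Section \ref{sec.lower}, which can be read independently, proves Theorems \ref{thm.static} and \ref{thm.adaptive}. The appendices contain only the two complements: the necessity of the additive term, and Theorem \ref{thm.sharp}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and logarithms are natural. The length of batch $j$ is $\ell_j=t_j-t_{j-1}$. For $0\le j\le M$ put $u_j=a^{2-2^{1-j}}$, so that
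\begin{equation}\label{eq.u}
1=u_0\le u_1\le\cdots\le u_M=T,\qquad u_j=a\sqrt{u_{j-1}}.
\end{equation}

\section{The Elimination Policy}\label{sec.upper}
Both bounds of Theorem \ref{thm.upper} are attained by one policy, run on two different grids.

\subsection{Description of the policy}
Given reals $0<v_1\le\cdots\le v_M=T$, set $t_j=\min\{T,K\lceil v_j/K\rceil\}$. Empty batches are skipped.\footnote{A policy with fewer than $M$ batches becomes one with exactly $M$ if we split batches and ignore the extra feedback.} Let $L=\log(2T)$. All arms are initially \emph{active}, and batch $j$ proceeds as follows.
\begin{enumerate}
\item[(a)] Pull the active arms in cyclic order until time $t_j$.
\item[(b)] If $t_j<T$, let $n=t_j/K$ and average the first $n$ rewards of each active arm. Deactivate the arms whose average is more than $4\sqrt{L/n}$ below the largest of these averages.
\end{enumerate}
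In step (b), every batch so far has had length divisible by $K$, so each active arm does have at least $n$ rewards. The policy $\pi^1$ uses $v_j=4^{j-M}u_j$, and $\pi^2$ uses $v_j=b^j$.

\subsection{Regret analysis}
\begin{lemma}\label{lemma.gap}
With probability at least $1-\frac1{2T}$, every round $t$ of every batch $j\ge2$ satisfies
\[
t\le2v_j\qquad\text{and}\qquad\Delta_{\pi_t}\le8\sqrt{KL/v_{j-1}}.
\]
\end{lemma}
\begin{proof}
If batch $j\ge2$ is nonempty, then $t_{j-1}<T$, so $t_{j-1}\ge\max\{K,v_{j-1}\}$. In particular $t_j>K$, which forces $v_j>K$ and $t_j\le v_j+K\le 2v_j$.

Draw the reward sequence of each arm in advance. Consider the event that, for every arm and every $n\le T/K$, the average of the first $n$ rewards is within $2\sqrt{L/n}$ of its mean. By the Gaussian tail bound it fails with probability at most $T\cdot2e^{-2L}=\frac1{2T}$. On this event an optimal arm is never deactivated, so an arm that survives step (b) has gap at most $8\sqrt{L/n}$. Take $n=t_{j-1}/K$.
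\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.upper}]
Since $t_1\le v_1+\min\{K,T\}$, the first batch and the failure event of Lemma \ref{lemma.gap} together contribute at most
\begin{equation}\label{eq.first}
(v_1+\tfrac12)\sqrt K+\min\{K,T\}\Delta_{\max}
\end{equation}
to the expected regret. It remains to bound the later batches when the conclusion of the lemma holds.

For $\pi^1$, by \eqref{eq.u} they cost at most
\[
16\sqrt{KL}\sum_{j=2}^M\frac{v_j}{\sqrt{v_{j-1}}}=16\sqrt{KL}\sum_{j=2}^M2^{1+j-M}a\le64\sqrt{KL}\,a.
\]
As $v_1\le a$, the first term of \eqref{eq.first} is at most $2\sqrt{KL}\,a$.

For $\pi^2$, we have $t\le2bv_{j-1}$ and hence $\Delta_{\pi_t}\le\sqrt{B/t}$ with $B=128KLb$. Only rounds $t\le B/\Delta_{\min}^2$ can then incur regret, and they cost at most
\[
\sum_{1\le t\le B/\Delta_{\min}^2}\sqrt{B/t}\le\frac{2B}{\Delta_{\min}}.
\]
As $\sqrt K\le K/\Delta_{\min}$, the first term of \eqref{eq.first} is at most $4KLb/\Delta_{\min}$.
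\end{proof}

\section{Lower Bound}\label{sec.lower}
Fix a policy $\pi$ with a grid of either kind. Let $\calF_j$ be generated by the seed and the first $j$ batches. The length $\ell_j$ and all the arms pulled in batch $j$ are $\calF_{j-1}$-measurable.

Let $\bE_0$ denote expectation when all means are zero. Given a \emph{scale} $x\ge1$, let $\bE_k$ denote expectation when arm $k$ has mean $\Delta=\sqrt{K/x}$ and the others have mean zero. The regret of batch $j$, averaged over these $K$ instances, is
\[
r_j(x)=\frac\Delta K\sum_{k=1}^K\bE_k\sum_{t_{j-1}<t\le t_j}\mathbf 1\{\pi_t\ne k\}.
\]
Because $\Delta\le\sqrt K$, the definitions of $\rho_1$ and $\rho_2$ give
\begin{equation}\label{eq.budget}
\sum_{j=1}^Mr_j(x)\le\rho_1(\pi),\qquad\sum_{j=1}^Mr_j(x)\le\rho_2(\pi)\sqrt{x/K}.
\end{equation}

Let $S_{k,j}$ be the sum of the rewards obtained from arm $k$ in the first $j$ batches. We measure the evidence collected by the policy through
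\[
V_j=t_j+\sum_{k=1}^KS_{k,j}^2.
\]
Under $\bE_0$ and given $\calF_{j-1}$, the increments $S_{k,j}-S_{k,j-1}$ are centered, and their variances add up to $\ell_j$. Therefore
\begin{equation}\label{eq.drift}
\bE_0[V_j\mid\calF_{j-1}]=V_{j-1}+2\ell_j.
\end{equation}
The next lemma says that a batch is expensive at scale $x$ unless the evidence is already large compared with $x$.

\begin{lemma}\label{lemma.batch}
For all $j\in[M]$ and $x\ge1$,
\[
r_j(x)\ge\frac14\sqrt{\frac Kx}\;\bE_0\big[\ell_j\,e^{-V_{j-1}/x}\big].
\]
\end{lemma}
\begin{proof}
Write $S_k=S_{k,j-1}$, and let $N_k$ count the pulls of arm $k$ in the first $j-1$ batches. On $\calF_{j-1}$, the likelihood ratio of the $k$-th instance to the zero instance is the product of the factors $e^{\Delta y-\Delta^2/2}$ over the rewards $y$ observed from arm $k$. It equals
\[
\Lambda_k=\exp\Big(\Delta S_k-\frac{\Delta^2}2N_k\Big)\ge\exp\Big(-\frac12-\frac{\Delta^2}2(S_k^2+N_k)\Big),
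\]
where we used $(1+\Delta S_k)^2\ge0$. The nonnegative numbers $S_k^2+N_k$ sum to $V_{j-1}$. So for any arm $i$, Jensen's inequality and $K-1\ge K/2$ give
\[
\frac1K\sum_{k\ne i}\Lambda_k\ge\frac{K-1}K\exp\Big(-\frac12-\frac{\Delta^2V_{j-1}}{2(K-1)}\Big)\ge\frac14e^{-V_{j-1}/x}.
\]
Since the actions of batch $j$ are $\calF_{j-1}$-measurable,
\[
r_j(x)=\Delta\,\bE_0\sum_{t_{j-1}<t\le t_j}\frac1K\sum_{k\ne\pi_t}\Lambda_k\ge\frac\Delta4\,\bE_0\big[\ell_j\,e^{-V_{j-1}/x}\big].\qedhere
\]
\end{proof}

\subsection{Static grid}
\begin{proof}[Proof of Theorem \ref{thm.static}]
Let $x_j=\max\{t_{j-1},1\}$. For $i\le j$, \eqref{eq.drift} gives $\bE_0V_{i-1}=2t_{i-1}\le2x_j$. The lengths $\ell_i$ are deterministic, so Lemma \ref{lemma.batch} and Jensen's inequality yield $\sum_{i\le j}r_i(x_j)\ge t_j\sqrt{K/x_j}/(4e^2)$. By \eqref{eq.budget},
\[
\rho_1(\pi)\ge\frac{\sqrt K}{30}\max_{j\in[M]}\frac{t_j}{\sqrt{x_j}},\qquad
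\rho_2(\pi)\ge\frac K{30}\max_{j\in[M]}\frac{t_j}{x_j}.
\]
The first maximum is at least $a$, since otherwise \eqref{eq.u} and induction would give $t_j<u_j$ for all $j$, contradicting $t_M=T$. The second is at least $b$, since its $M$ ratios have product $T$.
\end{proof}

\subsection{Adaptive grid}
Now $\ell_j$ may depend on $V_{j-1}$, and the expectation in Lemma \ref{lemma.batch} no longer factors. However, that same expectation bounds how far the Laplace transform of $V$ can fall during batch $j$. Summing over the batches gives the following inequality.

\begin{lemma}\label{lemma.telescope}
For any reals $1\le T_0\le T_1\le\cdots\le T_M=T$,
\[
\sum_{j=1}^M\frac{\sqrt{T_{j-1}}}{T_j}\,r_j(T_{j-1})\ge\frac{\sqrt K}{16}.
\]
\end{lemma}
\begin{proof}
Let $\Phi_j=\bE_0[e^{-V_j/T_j}]$. By Jensen's inequality, \eqref{eq.drift} and $T_{j-1}\le T_j$,
\[
\bE_0\big[e^{-V_j/T_j}\mid\calF_{j-1}\big]\ge e^{-(V_{j-1}+2\ell_j)/T_j}\ge e^{-V_{j-1}/T_{j-1}}\Big(1-\frac{2\ell_j}{T_j}\Big).
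\]
Take expectations and apply Lemma \ref{lemma.batch}:
\[
\Phi_{j-1}-\Phi_j\le\frac2{T_j}\,\bE_0\big[\ell_j\,e^{-V_{j-1}/T_{j-1}}\big]\le\frac8{\sqrt K}\cdot\frac{\sqrt{T_{j-1}}}{T_j}\,r_j(T_{j-1}).
\]
Since $V_0=0$ and $V_M\ge T$, the left-hand sides sum to $\Phi_0-\Phi_M\ge1-e^{-1}\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.adaptive}]
We combine Lemma \ref{lemma.telescope} with \eqref{eq.budget}. For the problem-dependent regret, take $T_j=b^j$. Each term of the sum is at most $\rho_2(\pi)/(b\sqrt K)$, so $\rho_2(\pi)\ge Kb/(16M)$.

For the minimax regret, suppose first that $a\le2\sqrt T$, and take every $T_j$ equal to $T$. The sum is at most $\rho_1(\pi)/\sqrt T$, so $\rho_1(\pi)\ge\sqrt{KT}/16\ge\sqrt K\,a/32$.

If $a>2\sqrt T$, take $T_j=4^{M-j}u_j$. This sequence increases, because $u_j/u_{j-1}=a^2/u_j\ge a^2/T>4$. By \eqref{eq.u}, $\sqrt{T_{j-1}}/T_j=2^{1+j-M}/a$. The sum is thus at most $4\rho_1(\pi)/a$, and $\rho_1(\pi)\ge\sqrt K\,a/64$.
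\end{proof}

\begin{remark}
The plain choice $T_j=u_j$ gives $\rho_1(\pi)\ge\sqrt K\,a/(16M)$ at once, which already implies the minimax bound of \cite{GHRZ19}. The two cases above serve only to remove the last factor of $M$.
\end{remark}

\appendix
\section{The Additive Term in Theorem \ref{thm.upper}}\label{app.additive}
Take any policy, and let $n=\min\{T,\lfloor K/2\rfloor\}\ge\min\{K,T\}/3$. At least half of the arms are not pulled in the first $n$ rounds. Hence, when all means are zero, some arm $k$ is missed in these rounds with probability at least $1/2$. Raising its mean to $\sqrt K$ leaves this probability unchanged, because the two runs can be coupled to agree until arm $k$ is first pulled. The expected regret is then at least $n\sqrt K/2$, so
\[
\Rmm(K,M,T)\ge\tfrac16\min\{K,T\}\sqrt K,\qquad\Rpd(K,M,T)\ge\tfrac16\min\{K,T\}K.
\]
Up to the factor $6$, these are the largest contributions that the additive term can make to $\rho_1$ and $\rho_2$. For $K=T$ and $M=2$ they exceed $\sqrt K\,a$ and $Kb$ by powers of $T$, so the term cannot be dropped.

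\section{Proof of Theorem \ref{thm.sharp}}
We shift a geometric grid at random, a familiar device in online search \cite{KRT96}, and we shorten a batch when the previous one was nearly conclusive. Below, $C$ denotes absolute constants. We may assume that $M$ is large, since $\rho_2\le2T$ covers any bounded range of $M$. Put
\[
q=2^M=4b,\qquad h=2\sqrt{\log T},\qquad H=(1+h^2)^2.
\]
Then $T=q^{M-2}$ and $h\le 2M$, so $q\ge8h^2H$ for large $M$.

\paragraph{The policy.}
Draw $U$ uniformly from $[0,1]$, and set $Z_0=0$. In batch $j$, \emph{explore} by pulling each arm
\[
n_j=\big\lceil q^{j-U}(1+Z_{j-1}^2)^{-2}\big\rceil
\]
times. Let $Z_j$ be the total reward of arm 1 in this batch minus that of arm 2, divided by $\sqrt{2n_j}$. If $|Z_j|>h$, \emph{commit}: spend all remaining rounds, as one batch, on the arm with the larger total. Play stops at time $T$ in any case. If batch $M$ explores, then $n_M\ge q^{M-1}/H\ge T$, so at most $M$ batches are used.

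By symmetry, let arm 1 be better by $\delta\in(0,\sqrt2]$, and let $N$ count the pulls of arm 2. It suffices to prove $\delta^2\bE N\le Cq/M$. For the analysis, continue the recursion for $(n_j,Z_j)$ with fresh rewards after the policy has committed or stopped. Given $U$ and the past, $Z_j\sim\calN(m_j,1)$ with $m_j=\delta\sqrt{n_j/2}$. Write $y_j=\delta^2q^{j-U}$.

\paragraph{Unlikely events.}
If $y_j>q$ and $|Z_{j-1}|\le h$, then $m_j^2\ge q/(2H)\ge4h^2$, so $Z_j\le h$ has conditional probability at most $e^{-h^2/2}=T^{-2}$. Also $\bP(Z_j<-h)\le T^{-2}$ for each $j$. Thus, outside an event of probability $2M/T^2$, the policy never commits to arm 2, and batch $j+1$ explores only if $y_j\le q$. The exceptional event and the ceilings contribute at most $CM$ to $\delta^2\bE N$, whence
\begin{equation}\label{eq.cost}
\delta^2\bE N\le CM+\bE y_1+q\sum_{j=1}^{M-1}\bE\big[\mathbf 1\{y_j\le q\}\,y_j(1+Z_j^2)^{-2}\big].
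\end{equation}

\paragraph{The remaining batches.}
For $Z\sim\calN(m,1)$ with $m>0$, splitting at $Z=m/2$ shows that
\[
\bE(1+Z^2)^{-2}\le e^{-m^2/8}+16m^{-4}\le Cm^{-4}.
\]
Fix $U$ with $y_j\le q$. The definition of $n_j$ gives $m_j^{-4}\le4y_j^{-2}(1+Z_{j-1}^2)^4$. Moreover $\bE[(1+Z_{j-1}^2)^4\mid U]\le C$, because either $j=1$ or $m_{j-1}^2\le(y_j/q+\delta^2)/2\le3/2$. Together with the trivial bound $(1+Z_j^2)^{-2}\le1$, this yields
\[
\bE\big[y_j(1+Z_j^2)^{-2}\mid U\big]\le C\min\{y_j,y_j^{-1}\}.
\]
Finally, averaging over $U$ gives $\bE y_1\le2q/\log q$ and
\[
\sum_{j=1}^{M-1}\bE\min\{y_j,y_j^{-1}\}\le\int_{-\infty}^\infty\min\{\delta^2q^s,\delta^{-2}q^{-s}\}\,ds=\frac2{\log q}.
\]
The right-hand side of \eqref{eq.cost} is therefore at most $C(M+q/\log q)\le Cq/M$. \qed

\end{document}
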